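# CONSTANT OVERSAMPLING SUFFICES FOR STEERABLE CNNS: A NON-LINEAR KADISON–SINGER THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Steerable CNNs often apply an activation to a band-limited function on a compact group by sampling the function, activating the samples and fitting new Fourier coefficients. This layer is only approximately equivariant, and its sampling set is designed by hand for each group. We prove that a constant oversampling ratio always suffices. For every compact group, every homogeneous space and every choice of $d$ Fourier coefficients closed under the group action, some set of $O(d\,\varepsilon^{-2}\log^5(2/\varepsilon))$ points makes the layer $\varepsilon$-equivariant. The implied constant is absolute and the points carry no weights. The same set serves all inputs and all 1-Lipschitz activations. A lower bound shows that, in the worst case over groups, this size is optimal up to the factor $\log^5(2/\varepsilon)$. The result follows from a non-linear extension of the Kadison–Singer theorem: a Bessel family of short vectors splits into two halves which remain nearly indistinguishable after any Lipschitz function is applied to their coefficients.

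## 1 INTRODUCTION

An equivariant network needs two kinds of layers which respect a symmetry group $G$: linear maps and non-linearities. For steerable CNNs, the linear part is understood in full generality. Cesa, Lang & Weiler (2022) construct all $G$-steerable kernels from the irreducible representations (*irreps*) of any compact $G$.

Their *regular* and *quotient* non-linearities need one more ingredient. A feature with $d$ Fourier coefficients is evaluated on a finite *sampling set* $\mathcal Q$, the activation is applied to the values, and a pseudo-inverse returns to the Fourier domain. They choose $\mathcal Q$ from finite subgroups or by minimizing an energy, and report that about $2d$ points are needed to bring the equivariance error below 10% (their Appendices H.2 and H.3). The *oversampling ratio* $|\mathcal Q|/d$ determines how many coefficients fit in a given budget of channels. Whether the construction scales to arbitrary groups therefore depends on one question: *does this ratio stay bounded as the group and the band-limit grow?*

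The usual tools do not answer it. Connected non-abelian groups have no arbitrarily fine finite subgroups. Grids grow exponentially with $\dim G$. Random points can need a ratio of order $\log d$ even to determine the feature. The solution of the Kadison–Singer problem (Marcus, Spielman & Srivastava, 2015) gives $O(d)$ unweighted points which nearly preserve inner products of band-limited functions. However, activated functions are no longer band-limited, and they typically span an infinite-dimensional space.

**Contributions and Outline** Theorem 2.1 answers the question affirmatively, with a ratio depending only on the target error. It follows from Theorem 2.2, which extends the Kadison–Singer theorem from the identity map to all Lipschitz activations at once. Theorem 2.3 is a nearly matching lower bound. Sec. 3 outlines the construction, Sec. 4 discusses earlier work and Sec. 5 derives two consequences. The proofs of the three theorems are in the Appendix.

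## 2 THE THEORY OF SAMPLED NON-LINEARITIES

Throughout, $C$ and $c$ are positive absolute constants, $|\cdot|$ is the Euclidean norm, and
$$\mathcal L=\{\sigma:\mathbb R\to\mathbb R \mid \sigma \text{ is 1-Lipschitz and } \sigma(0)=0\}.$$

### 2.1 REGULAR AND QUOTIENT NON-LINEARITIES

**Band-Limited Features** Let $G$ be a second countable compact group and $Q=G/H$ a homogeneous space with invariant probability measure $\mu$. A *band-limit* is any $G$-invariant space of continuous real functions on $Q$ of finite dimension $d$. We make no assumption on which irreps it contains.

Stack an orthonormal basis into $Y:Q\to\mathbb R^d$. Then $Y(g.q)=\rho(g)Y(q)$ for an orthogonal representation $\rho$. By transitivity and orthonormality,
$$|Y(q)|^2=d,\qquad \int_Q YY^T\,d\mu=I. \tag{1}$$
A feature $f\in\mathbb R^d$ encodes the function $q\mapsto\langle f,Y(q)\rangle$.

**Exact and Sampled Layers** The exact layer
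$$\mathcal N_\sigma(f)=\int_Q\sigma(\langle f,Y(q)\rangle)\,Y(q)\,d\mu(q)$$
is equivariant. For $\sigma\in\mathcal L$, it is 1-Lipschitz and fixes $0$.

Given a finite set $\mathcal Q\subset Q$, let $\mathrm{IFT}$ be the matrix with rows $Y(q)^T$, $q\in\mathcal Q$, and let $\mathrm{FT}$ be its pseudo-inverse. The layer of Cesa et al. (2022) is
$$\widehat{\mathcal N}_\sigma(f)=\mathrm{FT}\,\sigma(\mathrm{IFT}\,f).$$
We measure the equivariance error of a map $\mathcal M$ in the worst case:
$$\operatorname{Err}(\mathcal M)=\sup_{g\in G,\ f\ne0}\frac{|\mathcal M(\rho(g)f)-\rho(g)\mathcal M(f)|}{|f|}.$$

**Theorem 2.1** (Constant Oversampling). *For every $G$, $Q$, band-limit and $\varepsilon\in(0,1]$, there is a set $\mathcal Q\subset Q$ with*
$$|\mathcal Q|\le C\,d\,\varepsilon^{-2}\log^5(2/\varepsilon)$$
*such that $\mathrm{FT}\cdot\mathrm{IFT}=I$ and*
$$|\widehat{\mathcal N}_\sigma(f)-\mathcal N_\sigma(f)|\le\tfrac\varepsilon2|f|\qquad\forall f\in\mathbb R^d,\ \sigma\in\mathcal L.$$
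*In particular, $\operatorname{Err}(\widehat{\mathcal N}_\sigma)\le\varepsilon$ for all $\sigma\in\mathcal L$.*

If the band-limit contains the constant functions, adding a constant to $\sigma$ adds the same vector to both layers. The theorem then covers every 1-Lipschitz activation, with any bias. Since $\mathcal Q$ does not depend on $\sigma$, the activation may also be learned.

### 2.2 A KADISON–SINGER THEOREM FOR LIPSCHITZ ACTIVATIONS

**Bessel Families** Vectors $v_1,\dots,v_n$ in a Euclidean space $V$ form a *Bessel family* if $\sum_i\langle a,v_i\rangle^2\le|a|^2$ for all $a\in V$.

**Theorem 2.2** (Non-Linear Kadison–Singer). *Let $v_1,\dots,v_n$ be a Bessel family with $|v_i|\le\delta\le1$. There are signs $s_i\in\{\pm1\}$ such that*
$$\Big|\sum_{i=1}^n s_i\,\sigma(\langle a,v_i\rangle)\,v_i\Big|\le C\,\delta\log^{5/2}(2/\delta)\,|a|\qquad\forall a\in V,\ \sigma\in\mathcal L. \tag{2}$$

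The bound depends on neither $n$ nor $\dim V$. The single case $\sigma(t)=t$ already gives Weaver's (2004) form of the Kadison–Singer conjecture, which Marcus et al. (2015) proved with the sharper bound $C\delta$. Our proof does not use their theorem.

The ratio $\varepsilon^{-2}$ cannot be improved, even with a better reconstruction matrix.

**Theorem 2.3** (Lower Bound). *For infinitely many $d$, there are a finite group $G=Q$ and a band-limit of dimension $d$ with the following property. Let $d^{-1/2}\le\varepsilon\le1$, let $\mathcal Q\subset G$, and let $W$ be any matrix with $W\cdot\mathrm{IFT}=I$. If $f\mapsto W\operatorname{ReLU}(\mathrm{IFT}\,f)$ has equivariance error at most $\varepsilon$, then $|\mathcal Q|\ge c\,d/\varepsilon^2$.*

**Example 1: Rotations in High Dimension** On $\mathrm{SO}(m)$, $m\ge3$, the constants and the matrix entries span a band-limit with $d=m^2+1$. A grid of small fixed mesh in operator norm has at least $e^{cm^2}$ points. Theorem 2.1 uses $O(m^2)$ points at any fixed error.

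**Example 2: Finite Groups** For finite $G$, the theorem selects a subset of $G$ whose size is controlled by $d$ alone, however large $|G|$ is.

## 3 CONSTRUCTION DETAILS

Algorithm 1 obtains $\mathcal Q$ by repeated halving. The errors of the rounds grow essentially geometrically, so the last round dominates.

---
**Algorithm 1** Select a sampling set

**Require:** basis $Y:Q\to\mathbb R^d$, tolerance $\varepsilon$

1. $\mathcal Q\leftarrow Q$ if $Q$ is finite, otherwise a large random sample; $\ \omega\leftarrow1/|\mathcal Q|$
2. **while** $\sqrt{d\omega/2}\le c\,\varepsilon/\log^{5/2}(2/\varepsilon)$ **do**
3. $\quad s\leftarrow$ signs for the vectors $\frac12\sqrt\omega\,(Y(q),1)$, $q\in\mathcal Q$ ▷ Theorem 2.2
4. $\quad\mathcal Q\leftarrow$ the smaller sign class; $\ \omega\leftarrow2\omega$
5. **return** $\mathcal Q$

---

The signs are obtained in three steps.

**Compressing Mixtures** We first bound the metric entropy of convex combinations of the vectors $(\sigma(\langle a,v_i\rangle)\langle b,v_i\rangle)_i$. Each term is approximated greedily at every scale, and the resulting pieces are subsampled. Recording which piece belongs to which term would cost a logarithm of the dimension. We avoid this by adding the pieces into nested hash buckets, from which the relevant values can be decoded at almost every index (Appendix B).

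**Fractional Signs** By duality, the real vectors $s$ satisfying Eq. 2 form a large convex set. It supports a distribution which barely changes when a *typical* coordinate is shifted (Appendix C).

**Exact Signs** A known rounding lemma gives exact signs if the same holds for *every* coordinate. To get there, we order the coordinates by an arbitrary priority and cut them into dyadic blocks. Each block receives its own Euclidean metric, chosen so that the errors of all blocks sum to a dimension-free bound. The minimax theorem then removes the priorities (Appendix D).

**Limitations** The proof shows existence and gives no polynomial-time algorithm for the signs. Its constants are large, so it does not predict the empirical ratio 2. We do not know whether the logarithms in $\varepsilon$ are necessary. Spatial discretization on a voxel grid is a separate source of error which we do not treat.

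## 4 RELATED WORKS

Sampled non-linearities appear in spherical CNNs (Cohen et al., 2018) and, for general compact groups, in Cesa et al. (2022). Their error on $\mathrm{SO}(2)$ is studied by de Haan et al. (2021) and Franzen & Wand (2021). Tahmasebi & Weber (2025) show that averaging over $O(\log|G|)$ elements of a finite group enforces approximate symmetry in mean square over the inputs. Our guarantee holds for each input and does not involve $|G|$.

Linear-size discretization of quadratic forms is due to Batson, Spielman & Srivastava (2012) with weights, and follows from Marcus et al. (2015) without weights. Iterated halving is used for this purpose by Nitzan, Olevskii & Ulanovskii (2016). Reis & Rothvoss (2026) obtain weighted $\ell_1$ sparsifiers of linear size, and arXiv:2612.13781 obtains equal weights for the $L_p$ norms with $0<p\le2$. These results preserve norms, whereas Eq. 2 preserves a vector-valued map for every Lipschitz $\sigma$. Boedihardjo (2024) controls all one-dimensional marginals of a symmetric measure using random points, with a logarithmic loss that random points cannot avoid. Corollary 5.2 removes the dimensional logarithm for selected points.

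We borrow several tools. The rounding principle in Lemma D.1 is due to Guo, Fang & Lu (2026), and the short proof we include follows Karingula & Lovett (2026). Akbas & Sra (2026) applied that principle to linear matrix discrepancy, including Kadison–Singer. Studying a discrepancy body through its distance from a random vector follows Reis & Rothvoss (2020). Appendix B combines orthogonal matching pursuit, Maurey's empirical method, multilevel Monte Carlo and hashing in the style of Charikar, Chen & Farach-Colton (2002). It is also close in spirit to Daniely & Granot (2019). The new steps are the entropy bound of Proposition B.1 and the block decomposition of Lemma D.2.

## 5 INSTANTIATION OF THE METHOD

### 5.1 DEEP STEERABLE CNNS

Consider steerable convolutions $W_0,\dots,W_J$, bounded on square-integrable feature fields. Between them, place $J$ sampled non-linearities with activations in $\mathcal L$, applied to each field at each position.

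**Corollary 5.1.** *With the sampling sets of Theorem 2.1, the equivariance error of the network in the $L^2$ norm is at most $2\big((1+\varepsilon/2)^J-1\big)\prod_j\|W_j\|$.*

*Proof.* Compare the network with the equivariant one which uses exact layers. Let $e_j$ be their distance after $j$ non-linearities, divided by the input norm and the norms of the preceding convolutions. Exact layers are 1-Lipschitz and fix $0$, so $e_{j+1}\le e_j+\frac\varepsilon2(1+e_j)$. Apply the resulting bound to an input and to its transform. ∎

### 5.2 THE DISTRIBUTION OF EVERY FEATURE

The selected points reproduce the whole distribution of values of every feature.

**Corollary 5.2.** *Let $u$ be a random vector with $|u|^2\le d$ and $\mathbb E\,uu^T\preceq I$, where $d\ge1$. For $\varepsilon\in(0,1]$, there are $N\le Cd\varepsilon^{-2}\log^5(2/\varepsilon)$ points $u_i$ in its range such that, for every unit vector $a$, the 2-Wasserstein distance between the law of $\langle a,u\rangle$ and the empirical law of the $\langle a,u_i\rangle$ is at most $\sqrt{6\varepsilon}$.*

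*Proof.* Take the points of Theorem E.1. Let $F_1,F_2$ be the two distribution functions and set $\varphi(t)=\int_0^t|x|\operatorname{sign}(F_1-F_2)(x)\,dx$. Then $\frac23\varphi(t)/t$ belongs to $\mathcal L$. Theorem E.1 with $b=a$ and integration by parts give $\int|t|\,|F_1-F_2|\,dt\le\frac32\varepsilon$. Under the monotone coupling $(X_1,X_2)$, this integral equals $\mathbb E\big|\int_{X_1}^{X_2}|t|\,dt\big|\ge\frac14\mathbb E(X_1-X_2)^2$. ∎

## 6 CONCLUSIONS

The sampled non-linearity of steerable CNNs can be made approximately equivariant for every compact group, with a number of samples proportional to the number of Fourier coefficients. The worst-case ratio is $\varepsilon^{-2}$ up to logarithms in $\varepsilon$. The reason is that the Kadison–Singer phenomenon extends to all Lipschitz activations. Finding the sampling sets efficiently remains open.

## REFERENCES

Entries marked † are cited from memory. The one lemma we take from them is proved in full below.

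- Akbas, Sra. Boolean small-ball inequalities for discrepancy theory. Preprint, 2026.†
- Batson, Spielman, Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666, 2024.
- Cesa, Lang, Weiler. A program to build E(n)-equivariant steerable CNNs. *ICLR*, 2022.
- Charikar, Chen, Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- Cohen, Geiger, Köhler, Welling. Spherical CNNs. *ICLR*, 2018.
- Daniely, Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.
- de Haan, Weiler, Cohen, Welling. Gauge equivariant mesh CNNs. *ICLR*, 2021.
- Franzen, Wand. General nonlinearities in SO(2)-equivariant CNNs. *NeurIPS*, 2021.
- Guo, Fang, Lu. Vector balancing and directional total variation. Preprint, 2026.†
- Karingula, Lovett. An elementary proof of the Komlós conjecture. Preprint, 2026.†
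- *Linear-size simultaneous equal-weight sampling discretization in $L_p$ for $0<p\le2$.* arXiv:2612.13781, 2026.
- Marcus, Spielman, Srivastava. Interlacing families II. *Ann. of Math.*, 2015.
- Nitzan, Olevskii, Ulanovskii. Exponential frames on unbounded sets. *Proc. AMS*, 2016.
- Reis, Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.
- Reis, Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.
- Tahmasebi, Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. arXiv:2512.11855, 2025.
- Weaver. The Kadison–Singer problem in discrepancy theory. *Discrete Math.*, 2004.

# APPENDIX

Section A fixes notation. Sections B, C and D prove Theorem 2.2. Section E deduces Theorem 2.1, and Section F proves Theorem 2.3.

## A PRELIMINARIES

Fix a Bessel family with $|v_i|\le\delta$. For $x\in\mathbb R^n$, define the seminorm
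$$\|x\|_v=\sup\Big\{\Big|\sum_ix_i\,\sigma(\langle a,v_i\rangle)\langle b,v_i\rangle\Big| \;:\; \sigma\in\mathcal L,\ |a|,|b|\le1\Big\}.$$
The class $\mathcal L$ is closed under the dilations $\sigma\mapsto\sigma(\kappa\,\cdot)/\kappa$. Hence the sum is at most $\|x\|_v|a||b|$ for arbitrary $a,b$, and Theorem 2.2 is a bound on $\|s\|_v$.

Cauchy–Schwarz gives $\|x\|_v\le\|x\|_\infty$. We may therefore assume in Sections B–D that $\delta$ is below a small absolute constant. Put
$$L=\log(1/\delta),\qquad \Lambda=\delta^{-3},\qquad D=n\delta^2,\qquad u_i=\sqrt n\,v_i.$$

We call the indices $i\in[n]$ *sites*, write $\operatorname{avg}$ for the average over sites, and set $\|\phi\|_2^2=\operatorname{avg}\phi(i)^2$. For $y=(a,b)\in V^2$, let $y(i)=(\langle a,u_i\rangle,\langle b,u_i\rangle)\in\mathbb R^2$. Then
$$|u_i|^2\le D,\qquad\operatorname{avg}|y(i)|^2\le|y|^2. \tag{3}$$

Let $T\subset\mathbb R^n$ consist of the vectors $\big(\sigma(\langle a,u_i\rangle)\langle b,u_i\rangle\big)_i$ with $\sigma\in\mathcal L$ and $|a|,|b|\le1$. This set is compact and symmetric, its elements satisfy $\operatorname{avg}|\phi(i)|\le1$, and $\|x\|_v=\max_{\phi\in T}\operatorname{avg}x_i\phi(i)$.

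We use three standard facts.

1. A Euclidean ball of radius $R$ in dimension $m$ has a $\zeta$-net of size at most $(3R/\zeta)^m$, for $\zeta\le R$.
2. A set of size $N$ has at most $(eN/A)^A$ subsets of size at most $A$, for real $0<A\le N$.
3. (Dudley's inequality.) Let $\mathcal F\subset[-\Lambda,\Lambda]^n$ have covering numbers $N(\gamma)$ in $\|\cdot\|_2$. For independent centered $\xi_i\in[-1,1]$,
$$\mathbb E\sup_{\phi\in\mathcal F}\operatorname{avg}\xi_i\phi(i)\le C\delta+C\int_\delta^\Lambda\sqrt{\log N(\gamma)/n}\;d\gamma.$$

## B THE ENTROPY OF MIXTURES

**Proposition B.1.** *Let $\mathcal F=\operatorname{conv}T\cap[-\Lambda,\Lambda]^n$. For $\delta\le\gamma\le\Lambda$, its covering numbers satisfy $\log N(\gamma)\le Cn\delta^2L^2/\gamma^2$.*

We encode each $\phi\in\mathcal F$ by a message from which it can be recovered within $\gamma$, and then count the messages. Let $M$ be the power of two in $[\delta^{-9},2\delta^{-9})$. Set
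$$R=C_1L/\gamma^2,\qquad K_r=M^38^r,\qquad\theta_r=1/K_r\qquad(r\ge0),$$
where $C_1$ is a large absolute constant. For small $\delta$, we have $M^{-1}\le R\le M$.

### B.1 DECOMPOSING ONE TERM

Fix $\sigma\in\mathcal L$ and $y=(a,b)$ with $|a|,|b|\le1$.

**Greedy Approximation** We construct subspaces $V_k\supset V_{k+1}$, $k\in\mathbb Z$, each with a basis consisting of some of the $u_i$. We call these vectors the *atoms* of $V_k$. Let $y^k$ be the orthogonal projection of $y$ onto $V_k^2$.

Set $V_k=0$ when $4^k\ge2D$. To pass from $V_{k+1}$ to $V_k$, repeatedly add any $u_i$ at which the current residual of $y$ has norm above $2^k$. If $e$ is the new unit direction, this residual equals $\langle e,u_i\rangle(\langle a,e\rangle,\langle b,e\rangle)$. So each addition increases the squared norm of the projection by more than $4^k/D$.

Since $|y|^2\le2$, we get $\sum_k4^k(\dim V_k-\dim V_{k+1})\le2D$. Consequently,
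$$\max_i|y(i)-y^k(i)|\le2^k,\qquad\sum_k4^k\dim V_k\le3D,\qquad\sum_k|y^k-y^{k+\nu}|^2\le2\nu\quad(\nu\ge1). \tag{4}$$
The last bound holds because the increments $y^k-y^{k+1}$ are orthogonal.

**Rounding the Activation** Let $\mathcal L_{\mathbb Z}\subset\mathcal L$ contain the functions which are integer at the integers and affine in between. Let $\tau_k\in\mathcal L_{\mathbb Z}$ interpolate $\nu\mapsto\lfloor2^{-k}\sigma(2^k\nu)\rfloor$. Then $|\tau_k(t)-2^{-k}\sigma(2^kt)|\le2$. For $\tau\in\mathcal L_{\mathbb Z}$, let $\tau^+\in\mathcal L_{\mathbb Z}$ interpolate $\nu\mapsto\lfloor\tau(2\nu)/2\rfloor$. Note that $\tau_{k+1}=\tau_k^+$.

For $z=(s,t)$ and $z'$ in $\mathbb R^2$, define
$$F_\tau(z)=\min\{1,(|z|-2)_+\}\;\tau(s)\,t,$$
$$\Psi_\tau(z,z')=\min\{1,(M+1-|z|)_+\}\,\big(F_\tau(z)-4F_{\tau^+}(z'/2)\big).$$
The function $\Psi_\tau$ vanishes if $|z|\le2$ and $|z'|\le4$. It is $CM^2$-Lipschitz on the convex set $|z-z'|\le4$.

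**Telescoping** Fix a site, write $y(i)=(s,t)$, and put $p_k=4^kF_{\tau_k}(2^{-k}y^k(i))$. Then $p_k=0$ if $|y(i)|\le2^k$, and always
$$|p_k-\sigma(s)t|\le C2^k|y(i)|.$$
Indeed, if $|y(i)|\le4\cdot2^k$, each of the two terms obeys this bound. Otherwise the cutoff in $F_{\tau_k}$ equals one, and each of the factors $\sigma(s)$ and $t$ is changed by at most $3\cdot2^k$. It follows that $\sum_k(p_k-p_{k+1})=\sigma(s)t$.

Now let
$$\Delta_k(i)=4^k\,\Psi_{\tau_k}\big(2^{-k}y^k(i),\,2^{-k}y^{k+1}(i)\big).$$
This is $p_k-p_{k+1}$ times a factor in $[0,1]$, which equals one when $2^k\ge|y(i)|/(M-1)$. Moreover, $\Delta_k(i)=0$ unless $|y(i)|/(M+2)\le2^k<|y(i)|$, a range of at most $CL$ values of $k$. Therefore
$$\Big|\sum_k\Delta_k(i)-\sigma(s)t\Big|\le\frac{C|y(i)|^2}{M},\qquad\sum_k4^{-k}\Delta_k(i)^2\le CL\,|y(i)|^2. \tag{5}$$

**Large Values Are Rare** For $0<\theta\le\frac12$ and $r\ge0$,
$$\operatorname{avg}\sum_k4^k\,\mathbf 1\{|y^{k+r}(i)|>\theta2^k\}\le C(r+1)\theta^{-3}. \tag{6}$$
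To see this, let $\nu$ be the least integer with $2^{-\nu}\le\theta/4$. By Eq. 4, the event implies that $|y(i)|>\theta2^k/4$ or $|(y^{k+r}-y^{k-\nu})(i)|>\theta2^k/2$. The sum is thus at most
$$C\theta^{-2}\Big(|y(i)|^2+\sum_k|(y^{k+r}-y^{k-\nu})(i)|^2\Big).$$
By Eqs. 3 and 4, its average is at most $C\theta^{-2}(1+r+\nu)$, which proves Eq. 6.

### B.2 SUBSAMPLING A MIXTURE

Write $\phi\in\mathcal F$ as a finite convex combination, with weights $\alpha_j$, of elements of $T$ given by $(\sigma_j,y_j)$. Apply Section B.1 to each term.

For each $j$ and each $k$ with $4^k<2D$, independently create a Poisson number of *items* of type $(j,k)$, with mean $R\alpha_j4^k$. The total number is almost surely finite. An item $m$ of type $(j,k)$ carries the following data, taken from the $j$-th term:
$$\tau^m=\tau_k,\qquad z_{m,r}=2^{-k}y^{k+r},\qquad w_{m,r}=z_{m,r}-z_{m,r+1},\qquad V_{m,r}=V_{k+r}\qquad(r\ge0).$$
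Both $z_{m,r}$ and $w_{m,r}$ lie in $V_{m,r}^2$. By Eq. 4,
$$|z_{m,r}(i)-z_{m,0}(i)|\le2^r+1. \tag{7}$$

Define the estimator and the sets of *heavy* items by
$$\Phi(i)=\frac1R\sum_m\Psi_{\tau^m}\big(z_{m,0}(i),z_{m,1}(i)\big),\qquad\mathcal H_r(i)=\{m:|z_{m,r}(i)|>\theta_r\}.$$
By Eq. 5, the mean $\bar\Phi=\mathbb E\Phi$ satisfies
$$\operatorname{avg}|\bar\Phi-\phi|\le C/M,\qquad\mathbb E\|\Phi-\bar\Phi\|_2^2\le CL/R. \tag{8}$$
By Eqs. 4 and 6,
$$\mathbb E\sum_m\dim V_{m,r}\le3RD\,4^{-r},\qquad\mathbb E\sum_m|w_{m,r}|^2\le2R,\qquad\mathbb E\operatorname{avg}|\mathcal H_r(i)|\le CR(r+1)K_r^3.$$

Markov's inequality and a union bound let us fix an outcome for which, for all $r\ge0$:

- (a) $\|\Phi-\bar\Phi\|_2\le\gamma/2$;
- (b) $\sum_m\dim V_{m,r}\le A_r:=120\,RD\,3^{-r}$;
- (c) $\sum_m|w_{m,r}|^2\le K_r$ and $\operatorname{avg}|\mathcal H_r(i)|\le K_r^4$;
- (d) $\operatorname{avg}\#\{m:|z_{m,0}(i)|>\frac12\}\le CR$.

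Here (d) uses Eq. 6 with $\theta=\frac12$.

### B.3 THE MESSAGE

Give each item an independent infinite string of uniform bits. Let $2^{b_r}=K_r^{25}$. The *color* $c_r(m)$ of an item at level $r$ has two parts:

- its *label*, the restriction of $\tau^m$ to $[-2^{r+4},2^{r+4}]$;
- its first $b_r$ bits.

The set $\Gamma_r$ of possible colors has $\log|\Gamma_r|\le C(L+2^r)$. A color $c'$ at level $r+1$ restricts to a color $c$ at level $r$, which we write $c'\to c$. We call the first $b_0$ bits the *name* of the item.

For $c\in\Gamma_r$, form the centered bucket sum
$$S_{r,c}=\sum_{m\text{ with the label of }c}\big(\mathbf 1\{c_r(m)=c\}-2^{-b_r}\big)\,w_{m,r}\ \in V^2,$$
and let $S_r=(S_{r,c})_c$. By independence and (c), $\mathbb E|S_r|^2\le K_r$.

Let $\mathcal A_r\subset[n]\times\Gamma_r$ contain the pairs $(i,c_r(m))$ for which $u_i$ was chosen as an atom of $V_{m,r}$. By (b), $|\mathcal A_r|\le A_r$. The tuple of uncentered bucket sums lies in a subspace of dimension at most $2A_r$ determined by $\mathcal A_r$. Centering is a fixed linear map, so the same is true of $S_r$. In each such subspace, fix in advance a $K_r^{-2}$-net of the ball of radius $K_r$.

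Below we choose the bits so that $|S_r|\le K_r$ for all $r$. Let $\tilde S_r$ be a nearest net point to $S_r$. **The message is $(\mathcal A_r,\tilde S_r)_{r\ge0}$.**

Levels with $A_r<1$ are empty. Since $A_r\le n|\Gamma_r|$ and $n/A_r\le3^rM^2$, the logarithm of the number of possible messages is at most
$$\sum_{r\ge0}A_r\Big(\log\frac{en|\Gamma_r|}{A_r}+2\log(3K_r^3)\Big)\le CRD\sum_{r\ge0}3^{-r}(L+2^r)\le\frac{Cn\delta^2L^2}{\gamma^2}. \tag{9}$$

### B.4 GOOD SITES

Put
$$\mathcal B_r(i)=\mathcal H_r(i)\cup\mathcal H_{r+1}(i)\cup\{m:|w_{m,r}(i)|>K_r^{-4}\}.$$
Call a site $i$ *good* if, for all $r$ and all $c\in\Gamma_r$:

- (G1) $\sum_m|w_{m,r}(i)|^2\le K_r^2$ and $|\mathcal H_r(i)|\le K_r^5$;
- (G2) the items in $\mathcal B_r(i)$ have distinct colors at level $r$, and the items in $\bigcup_{2^{r'}\le M}\mathcal H_{r'}(i)$ have distinct names;
- (G3) $\big|S_{r,c}(i)-\sum_{m\in\mathcal B_r(i),\,c_r(m)=c}w_{m,r}(i)\big|\le\theta_r/4$;
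- (G4) $|\tilde S_{r,c}(i)-S_{r,c}(i)|\le\theta_r/4$.

**Lemma B.2.** *The bits can be chosen so that $|S_r|\le K_r$ for all $r$ and all but a fraction $1/M$ of the sites are good.*

*Proof.* By (c) and Eq. 3, (G1) fails on a fraction at most $\sum_r2/K_r$ of the sites. Fix a site where it holds.

Then $|\mathcal B_r(i)|\le2K_r^{10}$, and the union in (G2) has at most $2M^{30}$ elements. There are $K_r^{25}$ bit strings at level $r$ and $M^{75}$ names. So (G2) fails with probability at most $CM^{-15}$.

The difference in (G3) has two parts. The centering terms of items in $\mathcal B_r(i)$ contribute at most $K_r^{-25}\cdot2K_r^{10}\cdot K_r\le\theta_r/8$. The remaining part $X_c$ is a sum of independent centered vectors, one for each item outside $\mathcal B_r(i)$ with the label of $c$. Such sums satisfy
$$\mathbb E\Big|\sum_mZ_m\Big|^4\le\sum_m\mathbb E|Z_m|^4+3\Big(\sum_m\mathbb E|Z_m|^2\Big)^2.$$
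Summing over colors gives
$$\sum_c\mathbb E|X_c|^4\le\sum_{m\notin\mathcal B_r(i)}|w_{m,r}(i)|^4+3\cdot2^{-b_r}\Big(\sum_m|w_{m,r}(i)|^2\Big)^2\le2K_r^{-6}.$$
Hence $\max_c|X_c|>\theta_r/8$ has probability at most $CK_r^{-2}$.

Also, $|S_r|>K_r$ has probability at most $1/K_r$. So some choice of bits satisfies all the norm bounds and violates (G1)–(G3) on a fraction at most $CM^{-3}$ of the sites.

Finally, Eq. 3 gives $\operatorname{avg}\sum_c|\tilde S_{r,c}(i)-S_{r,c}(i)|^2\le K_r^{-4}$. Thus (G4) fails on a fraction at most $\sum_r16K_r^{-2}$. ∎

### B.5 DECODING

Fix a good site $i$. Start with $\hat z_r\equiv0$ at the levels where $A_r<1$. Going down, compute for each $c\in\Gamma_r$
$$x_r(c)=\tilde S_{r,c}(i)+\sum_{c'\to c}\hat z_{r+1}(c'),\qquad\hat z_r(c)=x_r(c)\,\mathbf 1\{|x_r(c)|>2\theta_r\}.$$
This uses only the message and the fixed vectors $u_1,\dots,u_n$.

**Lemma B.3.** *The function $\hat z_r$ vanishes outside the colors of $\mathcal H_r(i)$. For $m\in\mathcal H_r(i)$, we have $|\hat z_r(c_r(m))-z_{m,r}(i)|\le3\theta_r$.*

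*Proof.* If $A_r<1$, all $z_{m,r}$ vanish by (b), and the claim holds. Assume it at level $r+1$.

Suppose $c$ is not the color of an item of $\mathcal B_r(i)$. Then the sum over $c'$ vanishes, and $|x_r(c)|\le\theta_r/2$ by (G3) and (G4). So $\hat z_r(c)=0$.

Otherwise, $c=c_r(m)$ for a unique $m\in\mathcal B_r(i)$. The sum over $c'$ equals $\hat z_{r+1}(c_{r+1}(m))$ if $m\in\mathcal H_{r+1}(i)$, and zero if not. In both cases it is within $3\theta_{r+1}$ of $z_{m,r+1}(i)$. Hence
$$|x_r(c)-z_{m,r}(i)|\le\theta_r/2+3\theta_{r+1}<\theta_r.$$
If $m\notin\mathcal H_r(i)$, the threshold sets this entry to zero. If $m\in\mathcal H_r(i)$, it adds an error of at most $2\theta_r$. ∎

**Reading Off the Items** Each non-zero entry $\hat z_{m,0}$ at level $0$ belongs to one item $m\in\mathcal H_0(i)$. By (G2), its name identifies the non-zero entries of the same item at all levels with $2^r\le M$.

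Let $\hat z_{m,1}$ be its entry at level 1, or zero if there is none. Both $\hat z_{m,0}$ and $\hat z_{m,1}$ are within $3\theta_0$ of the true values. Let $\hat\tau^m\in\mathcal L_{\mathbb Z}$ be the longest label among these entries, extended by constants. We claim that
$$\Psi_{\hat\tau^m}\big(z_{m,0}(i),z_{m,1}(i)\big)=\Psi_{\tau^m}\big(z_{m,0}(i),z_{m,1}(i)\big). \tag{10}$$

Put $\varrho=|z_{m,0}(i)|$. If $\varrho\ge M+1$, both sides vanish. Otherwise, let $r\ge0$ be the least integer with $\varrho<2^{r+3}$, so that $2^r\le M$. The item has a non-zero entry at level $r$. For $r=0$ this is our assumption. For $r\ge1$, Eq. 7 gives $|z_{m,r}(i)|\ge2^{r+2}-2^r-1>1$, and Lemma B.3 applies.

So $\hat\tau^m=\tau^m$ on $[-2^{r+4},2^{r+4}]$. By Eq. 7, the two sides of Eq. 10 use the activation only on $[-\varrho-5,\varrho+5]$, which lies in this interval. This proves the claim.

*Proof of Proposition B.1.* At a good site, the decoder computes
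$$\hat\Phi(i)=\frac1R\sum_m\Psi_{\hat\tau^m}(\hat z_{m,0},\hat z_{m,1}),$$
summing over the non-zero entries at level 0. At other sites it follows the same procedure, resolving ambiguities by a fixed rule.

At a good site, items with $|z_{m,0}(i)|\le\frac12$ contribute zero to both $\Phi(i)$ and $\hat\Phi(i)$, by Eq. 7. Every other item is decoded. By Eq. 10, its two contributions differ by at most $CM^2\theta_0/R$. By (d), the sum of $|\hat\Phi-\Phi|$ over good sites is at most $Cn/M$.

Let $\hat\phi$ be $\hat\Phi$ clipped to $[-\Lambda,\Lambda]$. Then
$$|\hat\phi-\phi|\le|\Phi-\bar\Phi|+\min\{2\Lambda,\ |\hat\Phi-\Phi|+|\bar\Phi-\phi|\}.$$
By Lemma B.2 and Eq. 8, the last term has mean square at most $C\Lambda^2/M\le C\delta^3\le\gamma^2/4$. With (a), this gives $\|\hat\phi-\phi\|_2\le\gamma$. Since $\hat\phi$ depends only on the message, Eq. 9 completes the proof. ∎

## C A NEARLY SHIFT-INVARIANT DISTRIBUTION

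For a distribution $P$ on $\mathbb R^n$, let $\mathrm{TV}_i(P)\in[0,1]$ be the total variation distance between $P$ and its translate by $6e_i$.

**Proposition C.1.** *There is a finitely supported distribution $P$ with mean zero such that $\|x\|_v\le C\delta L^2$ on its support and $\sum_i\mathrm{TV}_i(P)\le n/12$.*

*Proof.* We may assume that $n$ is as large as we wish. Indeed, many copies of the family in mutually orthogonal spaces again form a Bessel family. Given $P$ for the union, its marginal on some copy has the required properties.

**Distance** Let $\xi$ be uniform on $[-1,1]^n$. Proposition B.1 and Dudley's inequality give a number $\eta=C\delta L^2\ge\delta$ such that, with probability at least $\frac12$,
$$\sup_{\phi\in\mathcal F}\operatorname{avg}\xi_i\phi(i)\le\eta. \tag{11}$$

Let $\mathcal K=\{x:\|x\|_v\le\eta\}$, and let $t(\psi)\in[0,\infty]$ be the gauge of $\operatorname{conv}T$. The support function of $\mathcal K$ is $\eta n\,t(\psi)$, so
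$$\operatorname{dist}_{\ell_1}(\xi,\mathcal K)=\sup_{\|\psi\|_\infty\le1}\big(\langle\xi,\psi\rangle-\eta n\,t(\psi)\big).$$
Suppose Eq. 11 holds. If $1/\Lambda\le t(\psi)<\infty$, then $\psi/t(\psi)\in\mathcal F$ and the bracket is non-positive. If $t(\psi)<1/\Lambda$, the bracket is at most $\sum_i|\psi_i|\le n/\Lambda$. Thus $\operatorname{dist}_{\ell_1}(\xi,\mathcal K)\le\delta^3n$.

**Volume** Round the residual toward zero in $\eta\mathbb Z^n$. Since $\|\cdot\|_v\le\|\cdot\|_\infty$, each such $\xi$ satisfies $\|\xi-\eta\nu\|_v\le2\eta$ for some $\nu\in\mathbb Z^n$ with $\sum_i|\nu_i|\le\delta^2n$.

With $k=\lceil\delta^2n\rceil$, there are at most $2^k\binom{n+k}{k}\le e^{C\delta^2Ln}$ such vectors $\nu$. For one of them, the convex body
$$\Omega_0=\{\xi\in[-1,1]^n:\|\xi-\eta\nu\|_v\le2\eta\}$$
therefore has volume at least $2^ne^{-\eta n}$.

**Boundary** Let $\Omega_t=\Omega_0+[-t,t]^n$. Then $\operatorname{vol}\Omega_\eta\le2^ne^{\eta n}$. So for some $t\in(0,\eta)$, the derivative of $\log\operatorname{vol}\Omega_t$ is at most $2n$.

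Let $\pi_i$ delete the $i$-th coordinate. Adding a segment of length $h$ in direction $e_i$ increases the volume by $h\operatorname{vol}_{n-1}(\pi_i\Omega_t)$. The volume is a polynomial in the lengths of the added segments, so the derivative equals $2\sum_i\operatorname{vol}_{n-1}(\pi_i\Omega_t)/\operatorname{vol}\Omega_t$. For $U$ uniform on $\Omega_t$, we conclude that
$$\sum_id_{\mathrm{TV}}\big(U,\,U+\tfrac1{12}e_i\big)\le\frac1{12}\sum_i\frac{\operatorname{vol}_{n-1}(\pi_i\Omega_t)}{\operatorname{vol}\Omega_t}\le\frac n{12}.$$

The diameter of $\Omega_t$ in $\|\cdot\|_v$ is at most $6\eta$. Round $72U$ down to the grid of spacing $1/\lceil1/\eta\rceil$, an operation which commutes with shifts by $6e_i$. After subtracting the mean, its law is the required $P$. ∎

## D FROM AVERAGE INVARIANCE TO EXACT SIGNS

### D.1 THE ROUNDING LEMMA

This lemma and its proof are known; see Sec. 4.

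**Lemma D.1.** *Let $P$ be a finitely supported distribution on a real vector space, with mean $\bar x$. Suppose $d_{\mathrm{TV}}(P,P+6w_i)\le\frac13$ for $i=1,\dots,m$. Then there are signs with $\bar x+\sum_is_iw_i\in\operatorname{conv}\operatorname{supp}P$.*

*Proof.* We use induction on $m$, over all vector spaces. The case $m=0$ is clear.

Put $w=3w_m$ and define a distribution with one additional coordinate:
$$P'(x,0)=\tfrac12\max\{P(x-w),P(x+w)\},\qquad P'(x,1)=\tfrac12\min\{P(x-w),P(x+w)\}.$$
Its mean is $(\bar x,\beta)$, where $\beta=\frac12(1-d_{\mathrm{TV}}(P,P+2w))\ge\frac13$. Sorting a pair of numbers is a contraction in $\ell_1$. Hence $P'$ satisfies the hypothesis for the vectors $(w_i,0)$, $i<m$.

By induction, there is $z=\bar x+\sum_{i<m}s_iw_i$ such that $(z,\beta)$ is a convex combination of points of $\operatorname{supp}P'$. For each point $(x,0)$ in this combination, one of $x\pm w$ lies in $\operatorname{supp}P$. For each point $(x,1)$, both do, and these points have total weight $\beta$.

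So $z+tw\in\operatorname{conv}\operatorname{supp}P$ for all $t$ in a closed subinterval of $[-1,1]$ of length $2\beta\ge\frac23$. Such an interval contains $\frac13$ or $-\frac13$. ∎

### D.2 A METRIC FOR EACH BLOCK

Add zero vectors so that $n+1$ is a power of two.

**Lemma D.2.** *For every ordering of the sites, there is a finitely supported distribution $P$ with mean zero such that $\|x\|_v\le C\delta L^{5/2}$ on its support and*
$$\sum_i\lambda_i\,\mathrm{TV}_i(P)\le\tfrac13\sum_i\lambda_i\qquad\text{whenever }\lambda_1\ge\dots\ge\lambda_n\ge0.$$

*Proof.* Let $I_k=\{i:2^k\le i<2^{k+1}\}$ and $h=\lceil\log_2\delta^{-2}\rceil$. Let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{v_i:i<2^{k+1}\}$, with $\Pi_k=0$ for $k<0$. Define
$$B_k=\sum_{i\in I_k}v_iv_i^T+\frac1h(\Pi_k-\Pi_{k-h}).$$
These matrices are positive semidefinite. The projections telescope, so
$$\sum_kB_k\preceq2I. \tag{12}$$

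For $i\in I_k$, let $\tilde v_i=(B_k^\dagger)^{1/2}v_i$, where $\dagger$ denotes the pseudo-inverse. These vectors form a Bessel family. Since $v_i$ lies in the range of $B_k$, we have $\langle a,v_i\rangle=\langle B_k^{1/2}a,\tilde v_i\rangle$.

**The New Vectors Are Short on Average** Let $X$ be the matrix with columns $v_i$, $i\in I_k$. The Gram matrix of the $\tilde v_i$ is $X^TB_k^\dagger X\preceq I$.

The kernel of $\Pi_{k-h}X$ has codimension at most $2^{k-h+1}\le2\delta^2|I_k|$. For $z$ in this kernel, $w=Xz$ lies in the range of the projection $\Pi_k-\Pi_{k-h}$. Hence
$$w^TB_k^\dagger w=\sup_a\big(2\langle a,w\rangle-a^TB_ka\big)\le h|w|^2.$$
Taking the trace on the kernel and on its orthogonal complement separately gives
$$\sum_{i\in I_k}|\tilde v_i|^2\le h\operatorname{Tr}(X^TX)+2\delta^2|I_k|\le3h\delta^2|I_k|.$$
So all but at most $|I_k|/12$ of the $\tilde v_i$ have length at most $\delta'=6\sqrt h\,\delta$.

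**The Distribution** Apply Proposition C.1, with parameter $\delta'$, to these short vectors. Set the other coordinates of the block to zero. Let $P$ be the product of the resulting distributions over all blocks. Then $\sum_{i\in I_k}\mathrm{TV}_i(P)\le2^k/6$, and so
$$\sum_i\lambda_i\mathrm{TV}_i(P)\le\tfrac16\sum_k2^k\lambda_{2^k}\le\tfrac13\sum_i\lambda_i.$$
For $x\in\operatorname{supp}P$, Cauchy–Schwarz and Eq. 12 give
$$\Big|\sum_ix_i\sigma(\langle a,v_i\rangle)\langle b,v_i\rangle\Big|\le C\delta'L^2\sum_k|B_k^{1/2}a|\,|B_k^{1/2}b|\le C\delta L^{5/2}|a||b|.\qquad∎$$

### D.3 PROOF OF THEOREM 2.2

Let $P_\pi$ be the distribution of Lemma D.2 for the ordering $\pi$. Every probability vector $\lambda$ is decreasing in some ordering $\pi$, and then $\sum_i\lambda_i\mathrm{TV}_i(P_\pi)\le\frac13$.

By the minimax theorem for finite games, there are convex weights $\alpha_\pi$ with $\sum_\pi\alpha_\pi\mathrm{TV}_i(P_\pi)\le\frac13$ for every $i$. The mixture $P=\sum_\pi\alpha_\pi P_\pi$ has mean zero and, by convexity, $\mathrm{TV}_i(P)\le\frac13$ for every $i$.

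Lemma D.1 with $w_i=e_i$ gives a sign vector $s\in\operatorname{conv}\operatorname{supp}P$. Hence $\|s\|_v\le C\delta L^{5/2}$. ∎

## E SAMPLING WITH EQUAL WEIGHTS

**Theorem E.1.** *Let $(Q,\mu)$ be a standard probability space and $d\ge1$. Let $u:Q\to V$ be measurable, with $|u|^2\le d$ and $\int uu^Td\mu\preceq I$. For $\varepsilon\in(0,1]$, there are $N\le Cd\varepsilon^{-2}\log^5(2/\varepsilon)$ points $q_i$ such that*
$$\Big|\frac1N\sum_{i=1}^N\sigma(\langle a,u(q_i)\rangle)\langle b,u(q_i)\rangle-\int\sigma(\langle a,u\rangle)\langle b,u\rangle\,d\mu\Big|\le\varepsilon|a||b|$$
*for all $a,b\in V$ and $\sigma\in\mathcal L$. The points can be taken distinct if $\mu$ is non-atomic or uniform on a finite set.*

*Proof.* The map $\tilde u=(u,1)/\sqrt2$ satisfies the same hypotheses. For a finite list $\mathcal Q$ and a weight $\omega>0$, let
$$e(\mathcal Q,\omega)=\sup_F\Big|\omega\sum_{q\in\mathcal Q}F(\tilde u(q))-\int F(\tilde u)\,d\mu\Big|,$$
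where $F(z)=\sigma(\langle a,z\rangle)\langle b,z\rangle$ with $\sigma\in\mathcal L$ and $|a|,|b|\le1$.

These functions are uniformly bounded and uniformly Lipschitz on the ball of radius $\sqrt d$. So a large independent sample has $e(\mathcal Q,1/|\mathcal Q|)\le\varepsilon/16$ with positive probability. Its points are almost surely distinct if $\mu$ is non-atomic. If $\mu$ is uniform on a finite set, start from the whole set instead.

**Halving** Suppose $e(\mathcal Q,\omega)\le1$. Taking $\sigma(t)=t$ shows that the vectors $\sqrt{\omega/2}\,\tilde u(q)$ form a Bessel family. Their lengths are at most $\delta=\sqrt{d\omega/2}$. Let $\mathcal Q'$ be the smaller sign class from Theorem 2.2. Since $\mathcal L$ is closed under dilations,
$$e(\mathcal Q',2\omega)\le e(\mathcal Q,\omega)+C\delta\log^{5/2}(2/\delta).$$
The inequality $\omega|\mathcal Q|\le1$ is preserved.

Repeat while $\delta\le\delta_*=c\varepsilon/\log^{5/2}(2/\varepsilon)$. Each round multiplies $\delta$ by $\sqrt2$. So the added errors sum to at most $C\delta_*\log^{5/2}(2/\delta_*)$, which is at most $\varepsilon/16$ for small $c$. In particular, the error stays below 1. At the end, $e\le\varepsilon/8$ and $N\le1/\omega\le d/(2\delta_*^2)$.

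**Normalizing** Testing on the last coordinate gives $|\omega N-1|\le\varepsilon/4$. Testing on the other coordinates gives the claimed estimate, with weight $\omega$ in place of $1/N$ and error $\varepsilon/4$. The integrals are bounded by $|a||b|$, so the error with weight $1/N$ is at most $(\varepsilon/2)/(1-\varepsilon/4)\le\varepsilon$. ∎

*Proof of Theorem 2.1.* The invariant measure is uniform if $Q$ is finite and non-atomic otherwise. By Eq. 1, Theorem E.1 applies to $u=Y$ with accuracy $\varepsilon/5$. Put
$$\Sigma=\frac1N\sum_{q\in\mathcal Q}Y(q)Y(q)^T,\qquad m=\frac1N\sum_{q\in\mathcal Q}\sigma(\langle f,Y(q)\rangle)Y(q).$$
Then $\|\Sigma-I\|\le\varepsilon/5$ and $|m-\mathcal N_\sigma(f)|\le\varepsilon|f|/5$. Thus $\mathrm{IFT}$ is injective and $\widehat{\mathcal N}_\sigma(f)=\Sigma^{-1}m$. Using $|\mathcal N_\sigma(f)|\le|f|$,
$$|\widehat{\mathcal N}_\sigma(f)-\mathcal N_\sigma(f)|\le\|\Sigma^{-1}\|\big(|m-\mathcal N_\sigma(f)|+\|I-\Sigma\|\,|f|\big)\le\tfrac\varepsilon2|f|.$$
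Apply this to $f$ and to $\rho(g)f$, and use the equivariance of $\mathcal N_\sigma$. ∎

## F THE LOWER BOUND

*Proof of Theorem 2.3.* Let $p$ be a large prime and $G=\mathbb Z_p^2$. For $t\in\mathbb Z_p\setminus\{0\}$, let
$$\chi_t(x)=\exp\big(2\pi i(x_1t+x_2t^2)/p\big).$$
These characters and their conjugates are all distinct. So the functions $\sqrt2\operatorname{Re}\chi_t$ and $\sqrt2\operatorname{Im}\chi_t$ form an orthonormal basis $Y$ of a band-limit with $d=2(p-1)$.

Put $\kappa_{xx'}=\langle Y(x),Y(x')\rangle/d$. The bound for quadratic Gauss sums gives $|\kappa_{xx'}|\le(\sqrt p+1)/(p-1)$ for $x\ne x'$. The matrix $(\kappa_{xx'}^6)$ therefore has unit diagonal and off-diagonal row sums $O(1/p)$. For large $p$, it is at least $\frac12I$.

Let $f$ be Gaussian with covariance $I/d$, so that $\mathbb E|f|^2=1$. If $\beta_k$ are the normalized Hermite coefficients of ReLU, then
$$\mathbb E\big[\operatorname{ReLU}(\langle f,Y(x)\rangle)\operatorname{ReLU}(\langle f,Y(x')\rangle)\big]=\sum_k\beta_k^2\,\kappa_{xx'}^k.$$
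Each matrix $(\kappa^k_{xx'})$ is positive semidefinite, and $\beta_6\ne0$. Hence, for any vectors $z_x$,
$$\mathbb E\Big|\sum_xz_x\operatorname{ReLU}(\langle f,Y(x)\rangle)\Big|^2\ge c\sum_x|z_x|^2. \tag{13}$$

Let $N=|\mathcal Q|$, and let $w_x$ be the columns of $W$, with $w_x=0$ outside $\mathcal Q$. Taking the trace of $W\cdot\mathrm{IFT}=I$ gives $d=\sum_x\langle w_x,Y(x)\rangle$. By Cauchy–Schwarz, $\sum_x|w_x|^2\ge d/N$.

Write $\mathcal M$ for the layer. The defect $\rho(g)^{-1}\mathcal M(\rho(g)f)-\mathcal M(f)$ has the form in Eq. 13, with $z_x=\rho(g)^{-1}w_{x+g}-w_x$. For uniform $g$, we have $w_{x+g}=0$ with probability at least $1-N/p^2$. Averaging over $g$ yields
$$\varepsilon^2\ge c\,(1-N/p^2)\,d/N.$$
If $N\le p^2/2$, this is the claim. Otherwise $N\ge d^2/8\ge d/(8\varepsilon^2)$, because $\varepsilon\ge d^{-1/2}$. ∎
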